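\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\N{\mathcal N}\def\X{\mathcal X}\def\K{\mathcal K}
\def\R{\mathbb R}\def\E{\mathbb E}\def\Prob{\mathbb P}
\def\T{^{\top}}\def\eps{\epsilon}\def\blk{\mathrm{blkdiag}}

\title{The critical step size of the resilient block Jacobi algorithm\\ over lossy networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the resilient block Jacobi (RBJ) algorithm of Todescato, Bof, Cavraro, Carli and Schenato for partition-based convex optimization. They proved local exponential convergence for an unspecified small step size when bursts of packet losses are bounded, and left the choice of the step size open. For packets lost independently with probability $q$ on graphs of maximum degree $d$, we prove that the critical step size is $(1-q^2+o(1))/d$ as $d\to\infty$, regardless of the size of the network and the conditioning of the cost. The same bound gives global convergence of the fixed-metric version of the algorithm for smooth convex costs. For arbitrary loss sequences we obtain an explicit step size and an explicit rate. Under bounded bursts, this step size is asymptotically within a factor two of the best possible. Moreover, RBJ converges exponentially under every stationary ergodic loss process in which each link works with positive probability, with no moment condition on the outages.
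\end{abstract}

\section{Introduction}

In multi-area state estimation and in localization, each agent owns a few variables and a cost that couples them with those of its neighbors. The agents often communicate over channels that drop packets. A simple remedy is to keep using the last message received from each neighbor. The designer must then decide how much the step size has to be reduced because of this stale information.

Todescato, Bof, Cavraro, Carli and Schenato \cite{T17} applied this remedy to the block Jacobi iteration and obtained the RBJ algorithm. Their main result \cite[Theorem 8]{T17} assumes three times differentiable costs and at most $T$ consecutive losses on each link. It gives local exponential convergence for all step sizes below some $\bar\eps>0$, which is not quantified. The assumption on the losses excludes independent packet drops. The authors observe numerically that more frequent losses call for smaller steps, and they state the choice of the step size as an open problem.

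The journal version \cite{T20} gives sufficient conditions for semi-global and global stability, based on time-scale separation and averaging. For the same partitioned problem, Cannelli et al.\ \cite{CFSK} prove global linear convergence with bounded delays and a sufficiently small step. Explicit sufficient steps under bounded delays are known for partially asynchronous coordinate methods \cite{BT,SHY,UH} and for asynchronous Jacobi iterations on linear systems \cite{CM}. Unbounded delays have been treated under moment conditions \cite{SHY,RRK}, and steps can be adapted to measured delays \cite{WMFJ}. The relaxed ADMM, a different algorithm that solves a local minimization at each iteration, converges almost surely when losses are independent over time \cite{B18,B19}. To our knowledge, none of these works locates the stability boundary of RBJ or proves its convergence under general ergodic losses.

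We leave the algorithm unchanged and prove two results.
\begin{enumerate}
\item For convex local costs and independent losses of probability $q$, every step size
\[
\eps\le (1-q^2)/(\sqrt{d+1}+C_0)^2
\]
is admissible, where $d$ is the maximum degree and $C_0$ is an absolute constant (Theorem~\ref{thm:iid}). The factor $1-q^2$ is exact, even for almost sure convergence (Theorem~\ref{thm:crit}).
\item For every loss sequence, we bound the error in terms of the number of rounds affected by long outages (Theorem~\ref{thm:any}). This gives a quantitative form of \cite[Theorem 8]{T17} for $C^2$ costs (Corollary~\ref{cor:bounded}). It also extends that theorem to all stationary ergodic losses with no permanently dead link (Corollary~\ref{cor:erg}).
\end{enumerate}

Several tools are borrowed. Splitting a random channel into its mean and a noise is standard in control over fading channels \cite{Elia}. We treat the mean part with a Zames--Falb multiplier \cite{ZF}, as \cite{LRP} does for optimization algorithms; see \cite{DFL} for a robust-control analysis of a consensus-type method with packet loss. The new points are an explicit multiplier that reaches the stability boundary for every $q$, and noise estimates that are uniform in $q$ and in the problem. The role of the degree is familiar from parallel coordinate descent \cite{RT}. The use of subharmonicity to bound Lyapunov exponents from below is due to Herman \cite{Herman}. Theorem~\ref{thm:any} adapts the Lyapunov function of \cite{SHY} and accounts for outages as in control under denial of service \cite{DT}.

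Section~\ref{sec:prob} describes the problem and the algorithm. Section~\ref{sec:ex} presents the example that limits the step size. Sections~\ref{sec:iid} and~\ref{sec:any} treat independent and arbitrary losses, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

\subsection{Mathematical Preliminaries}

The communication graph is bidirected, with nodes $1,\dots,N$ and degrees at most $d$. A \emph{link} is a directed edge. The neighbors of $i$ form the set $\N_i$, and $\N_i^+=\N_i\cup\{i\}$. We write $|v|$ for the Euclidean norm, $|v|_B^2=v\T Bv$, and $\preceq$ for the semidefinite order. We use three classical facts.

First, if $\varphi$ is convex with $1$-Lipschitz gradient, then \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
\varphi(v')\ge\varphi(v)+\nabla\varphi(v)\T(v'-v)+\tfrac12|\nabla\varphi(v')-\nabla\varphi(v)|^2 .
\end{equation}
Second, if $\Phi_t$ is a product of $t$ bounded i.i.d.\ matrices, then $t^{-1}\log\|\Phi_t\|$ converges almost surely to $\lim t^{-1}\E\log\|\Phi_t\|$ \cite{FK}. The third is the two-constants theorem \cite[Section 4.3]{Ran}. Let $f$ be subharmonic on a bounded plane domain and upper semicontinuous on its closure. If $f\le c_1$ everywhere, and $f\le c_2$ on a boundary set of harmonic measure $\omega$ seen from $\kappa_0$, then $f(\kappa_0)\le(1-\omega)c_1+\omega c_2$.

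\section{Problem Formulation}\label{sec:prob}

Agent $i$ owns $x_i\in\R^{n_i}$, and the agents minimize
\[
J(x)=\sum_{j=1}^N J_j\big(\{x_k\}_{k\in\N_j^+}\big),\qquad x\in\R^n .
\]
The following assumption holds throughout.

\begin{ass}[\textbf{Costs}]\label{ass:cost}
Each $J_j$ is of class $C^2$. The sum $J$ is strictly convex and radially unbounded.
\end{ass}

Let $x^*$ be the minimizer, $J^*=J(x^*)$ and $H=\nabla^2J(x^*)$. Exponential rates will require $H\succ0$. This does not follow from strict convexity, but the proof in \cite{T17} also uses it.

Let $\gamma_j^{(i)}(t)$ be $1$ if the packet sent by $j$ in round $t\ge0$ reaches $i$, and $0$ otherwise, with $\gamma_i^{(i)}\equiv1$. Agent $i$ keeps registers $\hat x_j^{(i)},\hat\rho_j^{(i)},\hat\xi_j^{(i)}$, whose initial contents carry the time index $-1$. Round $t$ of RBJ has three steps.
\begin{enumerate}
\item Agent $j$ forms $y^j(t)=\big(x_j(t),\{\hat x_k^{(j)}(t-1)\}_{k\in\N_j}\big)$. For $i\in\N_j^+$ it computes $\rho_j^{(i)}(t)=\nabla_iJ_j(y^j(t))$ and $\xi_j^{(i)}(t)=\nabla^2_{ii}J_j(y^j(t))$. It broadcasts them in one packet together with $x_j(t)$.
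\item If $\gamma_j^{(i)}(t)=1$, then $(\hat x_j^{(i)},\hat\rho_j^{(i)},\hat\xi_j^{(i)})(t)=(x_j,\rho_j^{(i)},\xi_j^{(i)})(t)$. Otherwise these registers keep their values.
\item Agent $i$ updates
\begin{equation}\label{eq:rbj}
x_i(t+1)=x_i(t)-\eps\Big(\sum_{j\in\N_i^+}\hat\xi_j^{(i)}(t)\Big)^{-1}\sum_{j\in\N_i^+}\hat\rho_j^{(i)}(t).
\end{equation}
\end{enumerate}
The event-driven description in \cite{T17} allows other orders of these operations. Our numerical constants refer to the order above.

The \emph{fixed-metric} version replaces the sum of the $\hat\xi$'s in \eqref{eq:rbj} by a constant matrix $D_i\succ0$. It includes the resilient gradient descent and weighted least squares algorithms of \cite{T17}. We write $D=\blk(D_1,\dots,D_N)$.

At equilibrium, $x=x^*$ and the registers hold the values computed at $x^*$. Let $\zeta(t)$ be the deviation from equilibrium of $x(t)$ and of the registers $\hat x(t-1),\hat\rho(t-1)$ of all links. Let $Z(t)$ also include the deviation of $\hat\xi(t-1)$.

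\begin{definition}[\textbf{Local exponential convergence}]
RBJ converges locally exponentially along a loss sequence if there are $\delta,C,c>0$ such that $|Z(0)|<\delta$ implies $|x(t)-x^*|\le Ce^{-ct}$ for all $t$.
\end{definition}

If this holds almost surely, then a deterministic $\delta$ works with probability as close to one as desired.

\section{Motivating example: one measurement shared by many agents}\label{sec:ex}

Take a star with center $0$, leaves $1,\dots,d$ and scalar states. For $0<\nu\le1$, let
\[
J_0=\tfrac12x_0^2+\tfrac12\Big(\sum_{k=1}^dx_k\Big)^2+\tfrac\nu2\sum_{k=1}^dx_k^2,\qquad J_1=\dots=J_d=0 .
\]
Initialize the $\hat\xi$'s at their true, constant values. The variable $x_0$ decouples. Put $y_k(t)=\hat x_k^{(0)}(t-1)$, $r_k(t)=\hat\rho_0^{(k)}(t-1)/(d+\nu)$, $W=(\mathbf 1\mathbf 1\T+\nu I)/(d+\nu)$ and $\kappa=\eps(d+\nu)/(1+\nu)$. Then RBJ reads
\begin{equation}\label{eq:star}
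r_k^+=(1-\gamma_0^{(k)})r_k+\gamma_0^{(k)}(Wy)_k,\qquad x_k^+=x_k-\kappa r_k^+,\qquad y_k^+=(1-\gamma_k^{(0)})y_k+\gamma_k^{(0)}x_k .
\end{equation}
Bars will denote averages over the leaves.

\begin{proposition}[\textbf{Step sizes that are too large}]\label{prop:star}
In each of the following cases there is a value of $\nu$ for which the conclusion holds from some initial states arbitrarily close to equilibrium.
\begin{enumerate}
\item[(i)] If $\eps>1/(d(T+1))$, then $x(t)$ is unbounded for a sequence with at most $T$ consecutive losses per link.
\item[(ii)] If $\eps>(1-q^2)/d$ and packets are lost independently with probability $q<1$, then $\E x(t)$ is unbounded.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $\kappa\to\eps d$ as $\nu\to0$.

(i) Let all links deliver exactly at the multiples of $T+1$. Then $s_m=\bar x(m(T+1))$ obeys $s_{m+1}=s_m-\kappa(T+1)s_{m-1}$. The product of the characteristic roots is $\kappa(T+1)>1$.

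(ii) Let $p=1-q$. Given the present state, the expected next value of $(\bar x,\bar y,\bar r)$ is $L_\kappa(\bar x,\bar y,\bar r)$, where
\begin{equation}\label{eq:poly}
L_\kappa=\begin{bmatrix}1&-\kappa p&-\kappa q\\ p&q&0\\0&p&q\end{bmatrix},\qquad
P_\kappa(z):=\det(zI-L_\kappa)=(z-1)(z-q)^2+\kappa p^2z .
\end{equation}
For later use we allow complex $\kappa$, and let $\varrho(\kappa)$ be the spectral radius of $L_\kappa$. We apply one step of the Schur--Cohn test. If $\varrho(\kappa)\le1$, then $P^*(z)=z^3\overline{P_\kappa(1/\bar z)}$ satisfies $|P^*|\le|P_\kappa|$ for $|z|>1$. So the quadratic $(P_\kappa+q^2P^*)/z$ has no zero there. Comparing its constant and leading coefficients gives
\begin{equation}\label{eq:disk}
\kappa\in\Delta:=\{\kappa\in\mathbb C:\ |\kappa p^2+2q(1-q^2)|\le1-q^4\}.
\end{equation}
The rightmost point of the disk $\Delta$ is $1-q^2$. Hence $\varrho(\kappa)>1$ for real $\kappa>1-q^2$.
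\end{proof}

\section{Independent packet losses: the critical step size}\label{sec:iid}

We now show that, to leading order in $d$, no problem is worse than the star.

\begin{ass}[\textbf{Independent losses}]\label{ass:iid}
The variables $\gamma_j^{(i)}(t)$ are independent over links and rounds. Each equals $0$ with probability $q\in[0,1)$. We set $p=1-q$.
\end{ass}

\begin{theorem}[\textbf{Convergence under independent losses}]\label{thm:iid}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{ass:iid} hold, let every $J_j$ be convex, and let
\begin{equation}\label{eq:step}
0<\eps\le\frac{1-q^2}{(\sqrt\lambda+C_0)^2},
\end{equation}
with $\lambda$ as specified below.
\begin{enumerate}
\item[(i)] Let $H\succ0$, and let $\lambda$ be the largest eigenvalue of $\blk(H_{ii})^{-1}H$. Then RBJ converges locally exponentially, almost surely.
\item[(ii)] Suppose that $\nabla^2J_j\preceq Q_j$ on $\R^n$, where the blocks of $Q_j$ vanish outside $\N_j^+\times\N_j^+$. Let $Q=\sum_jQ_j$ satisfy $Q_{ii}\preceq D_i$ and $Q\preceq\lambda D$, with $\lambda\ge1$. Then, from every initial state, the fixed-metric version satisfies
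\[
\sum_{t\ge0}\E|\nabla J(x(t))|^2\le C|\zeta(0)|^2,\qquad x(t)\to x^*\quad\text{almost surely}.
\]
If $H\succ0$, the convergence is almost surely exponential. If $J$ is strongly convex, then $\E|\zeta(t)|^2\le Ce^{-ct}|\zeta(0)|^2$. The constants $C,c>0$ do not depend on the initial state.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:iid}. The mean of a register is a first-order filter of the signal it stores, and two such filters in series produce the polynomial \eqref{eq:poly}. The fluctuations of different links are orthogonal, which makes their effect smaller by a factor of order $\lambda^{-1/2}$.

One can always take $\lambda\le d+1$. Indeed, $Q_j\succeq0$ and the Cauchy--Schwarz inequality give $y\T Q_jy\le(d+1)\sum_ky_k\T(Q_j)_{kk}y_k$, and we sum over $j$. The same argument applies to the matrices $\nabla^2J_j(x^*)$.

Call a step size \emph{safe} for $(d,q)$ if, under Assumption~\ref{ass:iid}, RBJ almost surely converges locally exponentially on every graph with degrees at most $d$, for all convex local costs satisfying Assumption~\ref{ass:cost} and $H\succ0$. The \emph{critical step size} $\eps^*(d,q)$ is the supremum of the $\bar\eps$ such that every $\eps\in(0,\bar\eps)$ is safe.

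\begin{theorem}[\textbf{Critical step size of RBJ}]\label{thm:crit}
For every $q\in[0,1)$,
\[
\lim_{d\to\infty}d\,\eps^*(d,q)=1-q^2 .
\]
\end{theorem}

The lower bound is Theorem~\ref{thm:iid}(i). The upper bound needs more than Proposition~\ref{prop:star}(ii), since a system with unbounded mean may still converge almost surely. It is proved in Appendix~\ref{app:crit}.

\begin{remark}[\textbf{Robust state estimation}]
The costs simulated in \cite{T17} are sums of terms $\sqrt{r^2+\nu}$, where $r$ is an affine residual. The second derivative of such a term lies in $(0,\nu^{-1/2}]$. These costs are not strongly convex, but Theorem~\ref{thm:iid}(ii) gives global, almost surely exponential convergence when the measurement matrix has full column rank. With the metric of \eqref{eq:rbj}, no step size gives global convergence on this class. For one agent with $J=\sqrt{1+x^2}$, the update is $x^+=(1-\eps(1+x^2))x$, which diverges for large $|x(0)|$.
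\end{remark}

\section{Arbitrary packet losses: explicit rate and unbounded outages}\label{sec:any}

In this section the losses may be deterministic or correlated, and the individual $J_j$ need not be convex.

\begin{ass}[\textbf{Curvature bounds}]\label{ass:curv}
The set $\X=\X_1\times\dots\times\X_N$ is closed and convex. Each $\X_j$ contains $x_j^*$, $x_j(0)$ and the values $\hat x_j^{(i)}(-1)$. There are matrices $D_i\succ0$, $B_{ji}\succeq0$ and constants $\beta\ge1$, $\Lambda>0$, $\mu>0$ such that:
\begin{enumerate}
\item[(a)] $D_i\preceq\sum_{j\in\N_i^+}\Xi_j\preceq\beta D_i$ whenever each $\Xi_j$ is either $\nabla^2_{ii}J_j$ at some point of $\X$ or, for $j\ne i$, the matrix $\hat\xi_j^{(i)}(-1)$;
\item[(b)] $|v\T\nabla^2_{ik}J_j\,w|\le|v|_{B_{ji}}|w|_{B_{jk}}$ on $\X$ for all $v,w$, and $(d+1)\sum_{j\in\N_i^+}B_{ji}\preceq\Lambda D_i$;
\item[(c)] $\nabla^2J\succeq\mu D$ on $\X$.
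\end{enumerate}
\end{ass}

\begin{remark}[\textbf{The local case}]\label{rem:local}
If $H\succ0$ and $|Z(0)|$ is small, Assumption~\ref{ass:curv} holds on a small box around $x^*$ by continuity. Take $D_i$ slightly below $H_{ii}$. If the $J_j$ are convex, take $B_{ji}$ slightly above $\nabla^2_{ii}J_j(x^*)$. Then $(\beta,\Lambda,\mu)$ can be made arbitrarily close to $\big(1,\,d+1,\,\lambda_{\min}(\blk(H_{ii})^{-1}H)\big)$.
\end{remark}

Fix an integer $T\ge0$. Round $t$ is \emph{regular} if $t\ge2T+1$ and no link loses $T+1$ consecutive packets within rounds $t-2T-1,\dots,t$. Let $b_T(t)$ count the rounds among $0,\dots,t-1$ that are not regular. The initial mismatch of the registers is
\[
p_0=\sum_i\sum_{j\in\N_i}\Big(|\hat x_j^{(i)}(-1)-x_j(0)|_{D_j}+\Lambda^{-1}|\hat\rho_j^{(i)}(-1)-\nabla_iJ_j(x(0))|_{D_i^{-1}}\Big).
\]

\begin{theorem}[\textbf{Error bound for every loss sequence}]\label{thm:any}
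Let Assumption~\ref{ass:curv} hold, let $\sigma\in(0,1)$, and let $0<\eps\le(1-\sigma)/(2\Lambda(T+1))$. Choose a positive $R_0\ge\max\{J(x(0))-J^*,\ \Lambda p_0^2/4\}$, and set
\[
R(t)=R_0\exp\Big(-\frac{\eps\sigma\mu}{6\beta}\,t+\frac{5\eps\Lambda}{\sigma}\,b_T(t)\Big),\qquad
\K(R)=\{x+v:\ J(x)-J^*\le R,\ |v|_H^2\le4R/\sigma\}.
\]
Suppose that $\K(R(t))\subseteq\X$ for all $t$, which is automatic if $\X=\R^n$. Then RBJ satisfies
\[
\tfrac\mu2|x(t)-x^*|_D^2\le J(x(t))-J^*\le R(t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{corollary}[\textbf{Bounded bursts}]\label{cor:bounded}
Let $H\succ0$, and suppose that no link loses more than $T$ consecutive packets. Then RBJ converges locally exponentially for every $\eps<1/(2\Lambda(T+1))$, with $\Lambda$ as in Remark~\ref{rem:local}. For convex local costs it does so for every
\[
\eps<\frac1{2(d+1)(T+1)} .
\]
\end{corollary}

By Proposition~\ref{prop:star}(i), the last bound cannot be increased by more than a factor $2(1+1/d)$.

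\begin{corollary}[\textbf{Ergodic losses}]\label{cor:erg}
Let $H\succ0$. Let the vector of all $\gamma_j^{(i)}(t)$ be a stationary ergodic process, with $\Prob[\gamma_j^{(i)}(0)=1]>0$ on every link.
\begin{enumerate}
\item[(i)] For all sufficiently small $\eps$, RBJ converges locally exponentially, almost surely.
\item[(ii)] If Assumption~\ref{ass:curv} holds with $\X=\R^n$, then for all sufficiently small $\eps$ it converges exponentially, almost surely, from every $\zeta(0)$.
\item[(iii)] Fix any initial state and $\eta>0$. Suppose that $\nabla^2J\succ0$ everywhere and that the sums in Assumption~\ref{ass:curv}(a), with $\X=\R^n$, are positive definite. Then, for all sufficiently small $\eps$, RBJ converges exponentially with probability at least $1-\eta$.
\end{enumerate}
In (i) and (ii) it suffices that $\eps\le1/(4\Lambda(T+1))$, where $T$ is such that round $2T+1$ fails to be regular with probability less than $\mu/(120\beta\Lambda)$. Such a $T$ always exists.
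\end{corollary}

The condition on the links is also necessary for (i). If a link never delivers, any error in its initial register $\hat\rho$ persists and prevents convergence to $x^*$. The proofs of this section are in Appendix~\ref{app:any}.

\section{Conclusions}\label{sec:concl}

Under independent losses, the critical step size of RBJ is asymptotically $(1-q^2)/d$. Exponential convergence itself requires neither independence nor bounded bursts. Two gaps remain. We have not optimized $C_0$, and the value given by our proof is large, so \eqref{eq:step} is tight only for large degrees. For worst-case bounded bursts, the sufficient and necessary step sizes still differ by an asymptotic factor of two.

\appendix
\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

The proof rests on a frequency inequality. Define
\[
\alpha=\frac{1+q^2}{2+2pq},\qquad M=\frac{z-1}{z-\alpha},\qquad S=\frac{z-1}{z-q},\qquad F=\frac{pz}{z-q},\qquad G=\frac{(1-q^2)p^2z}{(z-1)(z-q)^2},
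\]
and $K=(1-M)(1-S)F$. Then
\[
1-F=qS,\qquad 1-S=z^{-1}F,\qquad 1-M=\frac{1-\alpha}{z-\alpha},\qquad MG=\frac{1-q^2}{1-\alpha}K .
\]
We have $1-\alpha=p(1+3q)/(2+2pq)\in[p/2,2p]$, so $|\alpha-q|\le p$. On the unit circle this gives $|z-\alpha|\le2|z-q|$, and therefore
\begin{equation}\label{eq:filters}
|F|\le1,\qquad|1-M|\le1,\qquad|z-\alpha|\ge p/2,\qquad|S|\le2|M|,\qquad|\Im K|\le5|M||F| .
\end{equation}
The last bound follows by applying $|\Im(ab)|\le|\Im a||b|+|a||\Im b|$ to the three factors of $K$.

\begin{lemma}[\textbf{A multiplier that reaches the boundary}]\label{lem:mult}
Let $0<\eta\le1$, $0\le k\le1-\eta$ and $|z|=1$. Then
\[
\Re[M(1+kG)]\ge\frac{\eta}{1600}\,(|M|^2+k).
\]
\end{lemma}

\begin{proof}
Put $h_1=\Re M=\frac{1+\alpha}2|M|^2$ and $h_2=\Re[M(1+G)]$. We first show that $h_2\ge0$. Let $X=z+z^{-1}\in[-2,2]$ and $X_0=2-p^2$. Expanding both sides verifies that
\[
(z-1)(z-q)^2+(1-q^2)p^2z=(z-q^2)(z^2-X_0z+1).
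\]
Hence $h_2=(X-X_0)\,\Re U(z)$, where $U(z)=z(z-q^2)/((z-\alpha)(z-q)^2)$. The sign of $\Re U$ is that of
\[
\Pi(X)=\Re\big[z^{-2}(z-q^2)(1-\alpha z)(1-qz)^2\big].
\]
This is a polynomial in $X$ of degree at most two. Its coefficient of $X^2$ is $-q^2(1+\alpha)/2$, so it is concave. Also $\Pi(2)>0$.

Let $z_0$ be a root of $z^2-X_0z+1$. It lies on the unit circle and differs from $\pm1$. We have $(z_0-q^2)(z_0+1)=(2+2pq)(z_0-\alpha)$. Since $G(z_0)=-1$, the number $z_0/(z_0-q)^2$ is a real multiple of $z_0-1$. Thus $U(z_0)$ is a real multiple of $(z_0-1)/(z_0+1)$, which is purely imaginary. So $\Pi(X_0)=0$. By concavity, $\Pi$ has the sign of $X-X_0$ on $[-2,2]$, and $h_2\ge0$.

If $|M|\le1/20$, then $|K-1|\le1.05\cdot1.1^2-1<1/2$, so $h_2\ge\Re(MG)\ge1/4$. Otherwise $h_1\ge1/800$. In both cases $h_1+h_2\ge1/800$. The claim now follows from
\[
\Re[M(1+kG)]=(1-k)h_1+kh_2\ge\eta\big(\tfrac12h_1+\tfrac k2(h_1+h_2)\big).\qedhere
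\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
We first work in the setting of (ii). Part (i) follows in the last step.

\medskip\noindent\emph{Normalization.}
After a blockwise affine change of variables, $x^*=0$ and $D=I$. Let $A_j=Q_j^{1/2}$, with block columns $A_{jk}$, which vanish unless $k\in\N_j^+$. Let $A$ stack the $A_j$, and let $A_0=\blk(A_{jj})$. Then
\begin{equation}\label{eq:A}
\|A\|^2\le\lambda,\qquad\sum_jA_{jk}\T A_{jk}=Q_{kk}\preceq I,\qquad\|A_0\|\le1 .
\end{equation}
The function $\tilde J_j(y)=J_j(y)-J_j(0)-\nabla J_j(0)\T y$ is constant along $\ker Q_j$. So $\tilde J_j(y)=\varphi_j(A_jy)$, where $\varphi_j(v)=\tilde J_j(A_j^\dagger v)$ and $A_j^\dagger$ is the pseudoinverse. The function $\varphi(v)=\sum_j\varphi_j(v_j)$ satisfies $0\preceq\nabla^2\varphi\preceq I$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Put
\[
v_j(t)=A_jy^j(t),\qquad w=\nabla\varphi(v),\qquad g=A\T w,\qquad u(t)=x(t+1)-x(t).
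\]

\medskip\noindent\emph{The algorithm as a feedback system.}
On the links, define $r_{ij}=\hat\rho_j^{(i)}-\nabla_iJ_j(0)$ and
\begin{align*}
c_{ij}(t)&=A_{ji}\T w_j(t)-r_{ij}(t-1),& a_{ij}(t)&=(\gamma_j^{(i)}(t)-p)\,c_{ij}(t),\\
e_{jk}(t)&=\hat x_k^{(j)}(t-1)-x_k(t),& m_{jk}(t)&=-(\gamma_k^{(j)}(t)-p)\,e_{jk}(t).
\end{align*}
Since $\sum_j\nabla_iJ_j(0)=0$, the algorithm becomes
\begin{equation}\label{eq:loop}
\begin{aligned}
r_{ij}(t)&=q\,r_{ij}(t-1)+pA_{ji}\T w_j(t)+a_{ij}(t),& u_i&=-\eps\Big(A_{ii}\T w_i+\sum_{j\in\N_i}r_{ij}\Big),\\
e_{jk}(t+1)&=q\,e_{jk}(t)-u_k(t)+m_{jk}(t),& v_j&=A_jx+\sum_{k\in\N_j}A_{jk}e_{jk}.
\end{aligned}
\end{equation}
The values $w(t),c(t),e(t)$ depend only on the losses before round $t$. So the $a_{ij}$ and $m_{jk}$ are martingale differences, and those of distinct links are conditionally independent. Let $a_i=\sum_{j\in\N_i}a_{ij}$ and $m_j=\sum_{k\in\N_j}A_{jk}m_{jk}$.

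Fix a horizon $t_1$. Replace $w$, $a_{ij}$ and $m_{jk}$ by zero for $t\ge t_1$, and continue all other signals by the linear relations above. Nothing changes for $0\le t<t_1$. Regard all signals as zero for $t<0$, with the initial conditions entering as impulses. For random signals put $\langle f,h\rangle=\sum_t\E f(t)\T h(t)$ and $\|f\|^2=\langle f,f\rangle$. Let $z$ act as the forward shift. By Parseval's identity, pointwise bounds between filters on the unit circle give the same bounds between the norms of their outputs.

We write $\simeq$ for equality up to a \emph{transient}: a deterministic, exponentially decaying signal that is linear in $\zeta(0)$ and independent of $t_1$. From \eqref{eq:loop},
\begin{equation}\label{eq:tf}
c_{ij}\simeq SA_{ji}\T w_j-\frac{a_{ij}}{z-q},\qquad
e_{jk}\simeq\frac{m_{jk}-u_k}{z-q},\qquad
u\simeq-\eps\Big(Fg+qSA_0\T w+\frac1pFa\Big).
\end{equation}
Moreover, $Mx\simeq u/(z-\alpha)$ and $v-Ax\simeq(m-(A-A_0)u)/(z-q)$. Therefore
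\begin{equation}\label{eq:Mv}
Mv\simeq\frac{1-S}{z-\alpha}Au+M\frac{m+A_0u}{z-q}
\simeq-\frac{\eps}{1-q^2}MG\,AA\T w+\delta_1+\delta_2+\delta_3,
\end{equation}
where
\[
\delta_1=-\eps q\,\frac{(1-S)S}{z-\alpha}AA_0\T w,\qquad
\delta_2=-\frac{\eps}{p(1-\alpha)}KAa,\qquad
\delta_3=M\frac{m+A_0u}{z-q}.
\]

\medskip\noindent\emph{Size of the fluctuations.}
Let $\vartheta=\sqrt{\eps/p}$, so that $\vartheta^2\lambda\le2$. Define the finite quantities
\[
\Theta^2=\|Mw\|^2+\vartheta^2\|g\|^2,\qquad\Theta'=\Theta+C_1|\zeta(0)| .
\]
The symbol $\lesssim$ hides absolute constants only. The constants $C_1,C_2,\dots$ may depend on the problem, on $q$ and on $\eps$, but not on $t_1$ or $\zeta(0)$. We take $C_1$ large enough to absorb the transients in \eqref{eq:abound} and \eqref{eq:mbound} below.

A martingale difference sequence $f$ satisfies $\|f/(z-q)\|^2=\|f\|^2/(1-q^2)$. Since $\|a_{ij}\|^2\le pq\|c_{ij}\|^2$, we get $\|a_{ij}/(z-q)\|^2\le\frac12\|c_{ij}\|^2$. In the same way, $\|Bm_{jk}/(z-q)\|^2\le\frac12\|Be_{jk}\|^2$ for $B=A_{jk}$ and for $B=I$. By \eqref{eq:tf} and the triangle inequality,
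\begin{equation}\label{eq:reg}
\|c_{ij}\|\le4\|SA_{ji}\T w_j\|+C_2|\zeta(0)|,\qquad
\|Be_{jk}\|\le\frac4p\|Bu_k\|+C_2|\zeta(0)| .
\end{equation}
Orthogonality across links and $Q_{ii}\preceq I$ give
\[
\|Aa\|^2=\sum_{i,j}\langle a_{ij},Q_{ii}a_{ij}\rangle\le\sum_{i,j}\|a_{ij}\|^2=\|a\|^2\le p\sum_{i,j}\|c_{ij}\|^2 .
\]
Also $\sum_{i,j}\|SA_{ji}\T w_j\|^2\le\lambda\|Sw\|^2\le4\lambda\Theta^2$, and $F$ multiplies the norm of a martingale difference sequence by at most $\sqrt p$. Hence
\begin{equation}\label{eq:abound}
\|FAa\|\le\|Fa\|\lesssim p\sqrt\lambda\,\Theta',\qquad
\|u\|\lesssim\eps\big(\vartheta^{-1}+\sqrt\lambda\big)\Theta'\lesssim p\vartheta\,\Theta' .
\end{equation}
By \eqref{eq:A}, $\sum_{j,k}\|A_{jk}u_k\|^2\le\|u\|^2$. Orthogonality and \eqref{eq:reg} then give
\begin{equation}\label{eq:mbound}
\Big\|\frac m{z-q}\Big\|\le\Big(\sum_{j,k}\|A_{jk}e_{jk}\|^2\Big)^{1/2}\lesssim\vartheta\,\Theta' .
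\end{equation}

\medskip\noindent\emph{The error terms.}
Moving $A$ to the other side of the inner product and using \eqref{eq:filters},
\[
|\langle w,\delta_1\rangle|\le\frac{4\eps}p\|g\|\,\|Mw\|\le4\vartheta\,\Theta^2 .
\]
Since $K$ is causal and $a$ is a martingale difference sequence, $\langle w,K^*Aa\rangle=\langle Kw,Aa\rangle=0$, where $K^*$ is the adjoint. In $\langle w,\delta_2\rangle$ we may therefore replace $K$ by $K-K^*$, whose symbol has modulus $2|\Im K|\le10|M||F|$. Thus
\[
|\langle w,\delta_2\rangle|\le\frac{20\eps}{p^2}\|Mw\|\,\|FAa\|\lesssim\vartheta^2\sqrt\lambda\,\Theta\Theta'\lesssim\vartheta\,\Theta\Theta' .
\]
Since $\|M^*w\|=\|Mw\|$, the bounds \eqref{eq:abound} and \eqref{eq:mbound} give
\[
|\langle w,\delta_3\rangle|\le\|Mw\|\Big(\Big\|\frac m{z-q}\Big\|+\frac{\|u\|}p\Big)\lesssim\vartheta\,\Theta\Theta' .
\]
Finally, $w(t)=(Mw)(t)+(1-\alpha)\sum_{s<t}(Mw)(s)$, so $\E|w(t)|^2\le(t+1)\Theta^2$. The inner product of $w$ with the transient in \eqref{eq:Mv} is therefore at most $C_3|\zeta(0)|\Theta$.

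\medskip\noindent\emph{Closing the loop.}
Let $\psi(t)=\varphi(v(t))-\frac12|w(t)|^2$. For $s,t<t_1$, including negative times, \eqref{eq:coco} gives $\psi(t)\ge0$ and
\[
w(t)\T\big[(v-w)(t)-(v-w)(s)\big]\ge\psi(t)-\psi(s).
\]
Taking $s=t-k$ and summing over $t<t_1$ yields $\langle w,(1-z^{-k})(v-w)\rangle\ge0$. Since $M=\sum_{k\ge1}(1-\alpha)\alpha^{k-1}(1-z^{-k})$, we obtain the Zames--Falb inequality $\langle w,Mw\rangle\le\langle w,Mv\rangle$.

Let $\eta=1-\eps\lambda/(1-q^2)$. The symmetric matrix $\eps AA\T/(1-q^2)$ has eigenvalues in $[0,1-\eta]$. Diagonalize it, apply Lemma~\ref{lem:mult} to each eigenvalue, and use $1-q^2\le2p$. Together with \eqref{eq:Mv} and the error bounds, this gives
\[
\frac\eta{3200}\Theta^2\le\Big\langle w,\ M\Big(I+\frac{\eps\,G\,AA\T}{1-q^2}\Big)w\Big\rangle\le C_*\vartheta\,\Theta^2+C_4|\zeta(0)|\,\Theta
\]
with an absolute constant $C_*$. Condition \eqref{eq:step} implies $\eta\ge C_0/(\sqrt\lambda+C_0)$ and $\vartheta\le\sqrt2/(\sqrt\lambda+C_0)$. Choose $C_0=10^4C_*$. Then $C_*\vartheta\le\eta/6400$, so $\Theta\le C_5|\zeta(0)|$ for every horizon.

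\medskip\noindent\emph{Global convergence.}
Let $t_1\to\infty$. By \eqref{eq:reg} and \eqref{eq:abound}, the signals $g$, $c$ and $e$ of the actual algorithm have norm at most $C_6|\zeta(0)|$. Since $\nabla J(x)=A\T\nabla\varphi(Ax)$, we have $|\nabla J(x)-g|\le C_7|e|$. This proves the bound on $\sum_t\E|\nabla J(x(t))|^2$. In particular, $\nabla J(x(t))$, $c(t)$ and $e(t)$ tend to zero almost surely.

By convexity, $|x|\ge s>0$ implies $|\nabla J(x)|\ge s^{-1}\min_{|y|=s}(J(y)-J^*)>0$. Hence $x(t)\to0$. Since $|\zeta|\le C_8(|x|+|e|+|c|)$, also $\zeta(t)\to0$ almost surely.

If $J$ is strongly convex, the same estimates show that $\mathcal W(\zeta(0)):=\sum_t\E|\zeta(t)|^2$ satisfies $|\zeta|^2\le\mathcal W(\zeta)\le C_9|\zeta|^2$. We conclude by Datko's argument \cite{Datko}. The Markov property gives
\[
\E\mathcal W(\zeta(t+1))=\E\mathcal W(\zeta(t))-\E|\zeta(t)|^2\le(1-C_9^{-1})\,\E\mathcal W(\zeta(t)),
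\]
which yields the mean-square exponential bound.

\medskip\noindent\emph{Linearization.}
Let $H\succ0$. For (i), take $Q_j=\nabla^2J_j(x^*)$ and $D_i=H_{ii}$. In both (i) and (ii), the preceding step applies to the quadratic costs $\frac12y\T\nabla^2J_j(x^*)y$. So there is a block length $\ell$ such that the i.i.d.\ transition matrices $\Psi_1,\Psi_2,\dots$ of this linear system over successive blocks of $\ell$ rounds satisfy $\E\|\Psi_k\|\le1/4$.

Near equilibrium, the sum of the $\hat\rho$'s in \eqref{eq:rbj} is linear in $\zeta$ up to $o(|\zeta|)$, and the inverted matrix is $D_i+o(1)$. There are finitely many loss patterns in a block. Hence, whenever $|Z((k-1)\ell)|$ is below some $\delta_0>0$,
\begin{equation}\label{eq:block}
|\zeta(k\ell)|\le\big(\|\Psi_k\|+\tfrac14\big)\,|\zeta((k-1)\ell)|,
\end{equation}
and $|\zeta|$ grows by at most a fixed factor inside the block. The product of the first $k$ factors in \eqref{eq:block} has mean at most $2^{-k}$. It is therefore bounded by $Y(3/4)^k$ for all $k$, with $Y$ almost surely finite.

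Each register $\hat\xi$ holds its initial value or a Hessian block at an earlier $y^j$. It stays near equilibrium as long as $Z(0)$ and the past values of $\zeta$ are small. If $|Z(0)|$ is small enough, depending on $Y$, induction shows that \eqref{eq:block} holds for all $k$. This proves (i).

In (ii) there are no registers $\hat\xi$, and $\zeta(t)\to0$ almost surely. So \eqref{eq:block} holds for all large $k$, and the convergence is exponential.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

Theorem~\ref{thm:iid}(i) and $\lambda\le d+1$ give $\liminf d\,\eps^*(d,q)\ge1-q^2$. For $q=0$ the dynamics is deterministic, and Proposition~\ref{prop:star} gives the upper bound.

Let $0<q<1$, and consider \eqref{eq:star} with $\nu=1/d$ and complex $\kappa$. Let $\Phi_t(\kappa)$ be its transition matrix over $t$ rounds, and let
\[
\chi_d(\kappa)=\lim_{t\to\infty}t^{-1}\E\log\|\Phi_t(\kappa)\|_\infty .
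\]
The entries of $\Phi_t$ are polynomials in $\kappa$, and the sequence is nonincreasing along $t=2^k$. So $\chi_d$ is subharmonic (the lower bound below shows that it is not identically $-\infty$).

\begin{lemma}[\textbf{Positive Lyapunov exponent}]\label{lem:lyap}
Let $\mathcal I=[\kappa_1,\kappa_2]$ with $1-q^2<\kappa_1<\kappa_2$. For all large $d$ there is $\kappa\in\mathcal I$ with $\chi_d(\kappa)>0$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the closed annulus concentric with the disk $\Delta$ of \eqref{eq:disk} that meets the positive axis in $\mathcal I$. It is disjoint from $\Delta$, so $\varrho>1$ on $\Omega$. Fix a negative $\kappa_0$ in its interior. We compare $\chi_d$ with $\log\varrho$.

\medskip\noindent\emph{Harmonicity.}
Suppose that two roots of $P_\kappa$, counted with multiplicity, have the same modulus $s\ge1$. Write them as $se^{\mathrm i(\theta\pm\phi)}$. The three roots have product $q^2$ and sum $1+2q$, so
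\[
2s\cos\phi+q^2s^{-2}e^{-3\mathrm i\theta}=(1+2q)e^{-\mathrm i\theta}.
\]
Taking imaginary parts gives $(1+2q)|\sin\theta|\le3q^2|\sin\theta|$, so $\sin\theta=0$. The two roots are then conjugate and the third is real, so $\kappa$ is real. Thus for nonreal $\kappa\in\Omega$ the dominant root is simple and strictly dominant. The same holds for $\kappa<0$ by the Perron--Frobenius theorem, since $L_\kappa$ is then nonnegative and primitive. Hence $\log\varrho$ is continuous on $\Omega$ and harmonic on the slit annulus $\operatorname{int}\Omega\setminus\mathcal I$.

\medskip\noindent\emph{Upper bound on $\Omega$.}
Write $\zeta=(x,y,r)$ for the state of \eqref{eq:star}. Fix $\ell\ge1$ and let $|\zeta(0)|_\infty\le1$. The constants below are uniform in $d$ and in $\kappa\in\Omega$, and only $C_\ell$ depends on $\ell$. For $t\le\ell$ we have $|\zeta(t)|_\infty\le C_\ell$. The difference $\bar\zeta(t+1)-L_\kappa\bar\zeta(t)$ is an average of $d$ bounded terms that are conditionally independent and centered. So
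\begin{equation}\label{eq:lln}
\E|\bar\zeta(t)-L_\kappa^t\bar\zeta(0)|\le C_\ell/\sqrt d,\qquad t\le\ell .
\end{equation}
Each $r_k(t)$ is an initial value or lies within $C_\ell/d$ of an earlier $\bar y$. Each $x_k(t)-x_k(0)$ is $-\kappa$ times a sum of at most $\ell$ such values. Each $y_k(t)$ is an initial value or an earlier $x_k$. Schur triangularization gives $\|L_\kappa^t\|\le C\ell^2\varrho(\kappa)^\ell$ for $t\le\ell$. Therefore
\[
\E|\zeta(\ell)|_\infty\le C\ell^3\varrho(\kappa)^\ell+C_\ell/\sqrt d .
\]
Iterate this over independent blocks, starting from each basis vector, and apply Jensen's inequality. We find that $\ell\chi_d(\kappa)$ is at most the logarithm of the right-hand side. Letting $d\to\infty$ and then $\ell\to\infty$,
\begin{equation}\label{eq:up}
\limsup_{d\to\infty}\ \sup_\Omega\,(\chi_d-\log\varrho)\le0 .
\end{equation}

\medskip\noindent\emph{Lower bound at $\kappa_0$.}
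For $\kappa_0<0$, the system \eqref{eq:star} preserves the componentwise order. Start from $x=y=\mathbf 1$ and $r=0$. Then $r\ge0$ and $x\ge y\ge\mathbf 1$ at all times. Fix $t_0$, let $s=\bar y(t_0)/2$, and for $t\ge t_0$ put
\[
x'=x-x(t_0)+s\mathbf 1,\qquad y'=y-y(t_0)+s\mathbf 1 .
\]
We have $x(t_0)\ge y(t_0)$, $W\mathbf 1=\mathbf 1$ and $Wy(t_0)\ge s\mathbf 1$. So $(x',y',r)$ satisfies \eqref{eq:star} with $\ge$ in place of $=$. It therefore dominates the solution started at time $t_0$ from $s(\mathbf 1,\mathbf 1,0)$. Consequently, $\bar y(t_0+\ell)$ is at least $\bar y(t_0)/2$ times a copy of $\bar y(\ell)$. Iterating,
\[
\chi_d(\kappa_0)\ge\ell^{-1}\big(\E\log\bar y(\ell)-\log2\big).
\]
By \eqref{eq:lln}, as $d\to\infty$ the variable $\bar y(\ell)\ge1$ tends in probability to the second entry of $L_{\kappa_0}^\ell(1,1,0)\T$. By the Perron--Frobenius theorem, this entry is at least $c\varrho(\kappa_0)^\ell$, with $c>0$ independent of $\ell$. Fatou's lemma and $\ell\to\infty$ give
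\begin{equation}\label{eq:low}
\liminf_{d\to\infty}\chi_d(\kappa_0)\ge\log\varrho(\kappa_0).
\end{equation}

\medskip\noindent\emph{Transfer to $\mathcal I$.}
Suppose that $\chi_d\le0$ on $\mathcal I$ for infinitely many $d$. For these $d$, the function $\chi_d-\log\varrho$ is subharmonic on the slit annulus and at most $-\min_{\mathcal I}\log\varrho<0$ on the slit. The slit has positive harmonic measure seen from $\kappa_0$. By \eqref{eq:up} and the two-constants theorem, $\chi_d(\kappa_0)-\log\varrho(\kappa_0)$ is below a fixed negative constant for all large such $d$. This contradicts \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:crit}]
Take $\kappa$ from Lemma~\ref{lem:lyap}. Almost surely $\|\Phi_t(\kappa)\|_\infty\to\infty$, so arbitrarily small multiples of some basis vector have unbounded trajectories. Then $x(t)$ is unbounded, because bounded $x$ would give bounded $y$ and $r$. So the step size $\eps=\kappa(1+\nu)/(d+\nu)\le\kappa_2(1+1/d)/d$ is not safe. Hence $\limsup d\,\eps^*(d,q)\le\kappa_2$, and $\kappa_2>1-q^2$ was arbitrary.
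\end{proof}

\section{Proof of Theorem~\ref{thm:any} and its corollaries}\label{app:any}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Normalize $D=I$ and put $h=2(T+1)$, so that $\eps\Lambda h\le1-\sigma$. Write \eqref{eq:rbj} as
\[
u(t):=x(t+1)-x(t)=-\eps\,\Xi(t)^{-1}g(t),\qquad g_i=\sum_{j\in\N_i^+}\hat\rho_j^{(i)} .
\]
As long as the iterates lie in $\X$, we have $I\preceq\Xi\preceq\beta I$.

\medskip\noindent\emph{The error caused by stale information.}
For all $v,w\in\R^n$, condition (b) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\sum_j\Big(\sum_{i\in\N_j^+}|v_i|_{B_{ji}}\Big)\Big(\sum_{k\in\N_j^+}|w_k|_{B_{jk}}\Big)\le\Lambda|v||w| .
\end{equation}
In particular, $\nabla^2J\preceq\Lambda I$ on $\X$, and $\mu\le\Lambda$.

Let $\tau(t)$ be the earliest time index of a state value that enters $g(t)$. Set $\tau(t)=-1$ if some initial register content still enters it, directly or through a neighbor. Registers are only overwritten by newer data, so $\tau$ is nondecreasing. Let $P(t)=\sum_{s=\tau(t)}^{t-1}|u(s)|$, where the term $s=-1$ is understood to be $p_0$. Then
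\begin{equation}\label{eq:P}
|g(t)-\nabla J(x(t))|\le\Lambda P(t),\qquad P(t+1)\le P(t)+|u(t)| .
\end{equation}
The second inequality follows from the monotonicity of $\tau$. For the first, apply the mean value formula to each stored gradient, along a segment in the product set $\X$, and test against a unit vector $v$. By (b) and \eqref{eq:cs}, the terms containing $u(s)$ contribute at most $\Lambda|u(s)|$. Likewise, the initial mismatches contribute at most $\Lambda p_0$, and only when $\tau(t)=-1$.

In a regular round, each stored gradient was received at a time $s\ge t-T$ and uses states from time $s-1-T$ or later. So $\tau(t)\ge t-h+1\ge0$.

\medskip\noindent\emph{The induction.}
Setting $u(s)=0$ for $s<0$ in the next two sums, define
\[
V(t)=J(x(t))-J^*+\sum_{k=1}^hc_k|u(t-k)|^2,\qquad S(t)=\sum_{k=1}^h|u(t-k)|^2,\qquad c_k=\frac\Lambda2(h-k)+\frac\sigma{4\eps}\Big(2-\frac kh\Big).
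\]
Then $\sigma/(4\eps)\le c_k\le1/(2\eps)-\Lambda/2$. Let $\bar P(t)=2\sqrt{R(t)/(\sigma\Lambda)}$. We prove by induction that
\[
x(t)\in\X,\qquad V(t)\le R(t),\qquad P(t)\le\bar P(t).
\]
This holds at $t=0$. Assume it up to time $t$; omitted arguments refer to time $t$.

First, $|\nabla J(x)|\le\sqrt{2\Lambda R}$. Otherwise a step of length $\sqrt{2R/\Lambda}$ against the gradient, which stays in $\K(R)\subseteq\X$, would lower $J$ by more than $R$. By \eqref{eq:P},
\begin{equation}\label{eq:u}
|u|\le\eps|g|\le2\eps\Lambda\bar P\le\bar P .
\end{equation}
Thus $|u|_H^2\le4R/\sigma$ and $x(t+1)\in\K(R)\subseteq\X$. The descent lemma and \eqref{eq:P} give
\[
J(x+u)-J(x)\le-u\T\Xi u/\eps+\Lambda P|u|+\Lambda|u|^2/2 .
\]
We have $c_k-c_{k+1}\ge\Lambda/2+\sigma\Lambda/4$ for $k<h$, and $c_h\ge\sigma\Lambda/4$. Hence
\begin{equation}\label{eq:dV}
V(t+1)-V(t)\le-\frac{u\T\Xi u}{2\eps}+\Lambda P|u|-\frac\Lambda2\sum_{k=1}^{h-1}|u(t-k)|^2-\frac{\sigma\Lambda}4S .
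\end{equation}

\medskip\noindent\emph{Regular rounds.}
Here $P\le\sum_{k=1}^{h-1}|u(t-k)|$, so $\Lambda P|u|\le\frac{1-\sigma}{2\eps}|u|^2+\frac\Lambda2\sum_{k=1}^{h-1}|u(t-k)|^2$. Since $u\T\Xi u\ge\eps^2|g|^2/\beta$, inequality \eqref{eq:dV} gives
\[
V(t+1)-V(t)\le-\frac{\sigma\eps}{2\beta}|g|^2-\frac{\sigma\Lambda}4S .
\]
By (c) and \eqref{eq:P},
\[
\mu V\le\tfrac12|\nabla J(x)|^2+\frac{\mu S}{2\eps}\le|g|^2+\Lambda^2hS+\frac{\Lambda S}{2\eps}\le|g|^2+\frac{3\Lambda}{2\eps}S .
\]
So $V(t+1)\le(1-\eps\sigma\mu/(6\beta))V(t)\le R(t+1)$. Since $\tau(t+1)\ge t-h+1$, we also get
\[
P(t+1)^2\le hS(t+1)\le4\eps hV(t+1)/\sigma\le\bar P(t+1)^2 .
\]

\medskip\noindent\emph{Other rounds.}
Here $R(t+1)\ge e^{4\eps\Lambda/\sigma}R(t)$. Maximizing \eqref{eq:dV} over $|u|$ gives
\[
V(t+1)\le V(t)+\eps\Lambda^2P^2/2\le(1+2\eps\Lambda/\sigma)R(t)\le R(t+1).
\]
By \eqref{eq:P} and \eqref{eq:u}, $P(t+1)\le(1+2\eps\Lambda)\bar P(t)\le\bar P(t+1)$. This closes the induction. The bound on $|x(t)-x^*|_D$ follows from (c).
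\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Use the box of Remark~\ref{rem:local} and $\sigma=1-2\eps\Lambda(T+1)$. Since $b_T(t)\le2T+1$, we have $R(t)\le e^{5/\sigma}R_0\,e^{-\eps\sigma\mu t/(6\beta)}$. We can let $R_0\to0$ as $Z(0)\to0$, and $\K(R)$ shrinks to $x^*$ as $R\to0$. So Theorem~\ref{thm:any} applies when $|Z(0)|$ is small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erg}]
Let $\pi_T$ be the probability that round $2T+1$ is not regular, and let $\ell=\lceil(T+1)/2\rceil$. A run of $T+1$ losses within rounds $0,\dots,2T+1$ covers one of at most four aligned blocks of length $\ell$. By stationarity,
\[
\pi_T\le4\sum_i\sum_{j\in\N_i}\Prob\big[\gamma_j^{(i)}(0)=\dots=\gamma_j^{(i)}(\ell-1)=0\big].
\]
By ergodicity, every link delivers infinitely often almost surely, so $\pi_T\to0$. Take $\sigma=1/2$ and $T$ with $\pi_T<\mu/(120\beta\Lambda)$. By Birkhoff's theorem, $b_T(t)/t\to\pi_T$ almost surely. Hence
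\[
R(t)\le R_0\,e^{\eps(Y-ct)}\qquad\text{for all }t,
\]
where $c>0$ and the almost surely finite variable $Y$ do not depend on $\eps$. This proves (ii), and (i) follows as in Corollary~\ref{cor:bounded}.

For (iii), let $R_0=J(x(0))-J^*+1$. Let $\X$ be a compact box containing $\K(3R_0)$ and the initial registers $\hat x$. Assumption~\ref{ass:curv} holds on $\X$ by compactness. Choose $t_0$ such that, with probability at least $1-\eta/2$, all links deliver and then all deliver again before round $t_0$. For $t\le t_0$ we have $x(t)=x(0)+O(\eps)$. On this event, the mismatch $p_0$ of the algorithm restarted at $t_0$ is $O(\eps)$, so $R_0$ is admissible for small $\eps$. Define $Y$ from the losses after $t_0$, and decrease $\eps$ until $\Prob[\eps Y>1]\le\eta/2$. With probability at least $1-\eta$, we then have $R(t)\le3R_0e^{-\eps ct}$, and Theorem~\ref{thm:any} applies from round $t_0$.
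\end{proof}

\begin{thebibliography}{99}\small
\bibitem{T17} M. Todescato, N. Bof, G. Cavraro, R. Carli, L. Schenato, Generalized gradient optimization over lossy networks for partition-based estimation, arXiv:1710.10829, 2017.
\bibitem{T20} M. Todescato, N. Bof, G. Cavraro, R. Carli, L. Schenato, Partition-based multi-agent optimization in the presence of lossy and asynchronous communication, \emph{Automatica} 111, 2020.
\bibitem{CFSK} L. Cannelli, F. Facchinei, G. Scutari, V. Kungurtsev, Asynchronous optimization over graphs: linear convergence under error bound conditions, \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem{BT} D. Bertsekas, J. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}, Prentice Hall, 1989.
\bibitem{SHY} T. Sun, R. Hannah, W. Yin, Asynchronous coordinate descent under more realistic assumptions, arXiv:1705.08494, 2017.
\bibitem{UH} M. Ubl, M. Hale, Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes, arXiv:2203.11307, 2022.
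\bibitem{CM} E. Carson, Y. Ma, Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: a unified convergence-rate analysis, arXiv:2609.15605, 2026.
\bibitem{RRK} A. Redder, A. Ramaswamy, H. Karl, Distributed gradient-based optimization in the presence of dependent aperiodic communication, arXiv:2201.11343, 2022.
\bibitem{WMFJ} X. Wu, S. Magn\'usson, H. R. Feyzmahdavian, M. Johansson, Delay-adaptive step-sizes for asynchronous learning, arXiv:2202.08550, 2022.
\bibitem{B18} N. Bastianello, M. Todescato, R. Carli, L. Schenato, A partition-based implementation of the relaxed ADMM for distributed convex optimization over lossy networks, arXiv:1809.09891, 2018.
\bibitem{B19} N. Bastianello, R. Carli, L. Schenato, M. Todescato, Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence, arXiv:1901.09252, 2019.
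\bibitem{Elia} N. Elia, Remote stabilization over fading channels, \emph{Systems Control Lett.} 54, 2005.
\bibitem{ZF} G. Zames, P. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6, 1968.
\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26, 2016.
\bibitem{DFL} I. Donato Ridgley, R. Freeman, K. Lynch, Self-healing first-order distributed optimization with packet loss, arXiv:2308.07246, 2023.
\bibitem{RT} P. Richt\'arik, M. Tak\'a\v c, Parallel coordinate descent methods for big data optimization, \emph{Math. Program.} 156, 2016.
\bibitem{Herman} M. Herman, Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2, \emph{Comment. Math. Helv.} 58, 1983.
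\bibitem{DT} C. De Persis, P. Tesi, Input-to-state stabilizing control under denial-of-service, \emph{IEEE Trans. Automat. Control} 60, 2015.
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{FK} H. Furstenberg, H. Kesten, Products of random matrices, \emph{Ann. Math. Statist.} 31, 1960.
\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{Datko} R. Datko, Extending a theorem of A. M. Liapunov to Hilbert space, \emph{J. Math. Anal. Appl.} 32, 1970.
\end{thebibliography}

\end{document}
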